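# The Critical Temperature of Sinkhorn Inference: Limit Laws between Optimal Transport and Chi-Square

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed temperature $\gamma$, empirical entropic transport has Gaussian and generalized chi-square limits. At temperature zero, on a finite support, its limit is the value of a linear program with Gaussian data. We locate the transition at $\gamma_n\sim2\tau/\log n$ and identify the intermediate laws. For compact supports and a continuous cost, provided the population potentials converge, the limit is the maximum of a Gaussian process over an explicit finite-dimensional polytope. The polytope collapses to a point exactly when $\tau$ reaches a connectivity threshold.

On a fixed finite support, with a symmetric cost that vanishes only on the diagonal, we classify the limits of the tangent-centered discrepancy for every sequence $\gamma_n\to0$. Its chi-square ambiguity radius is asymptotically exact if and only if $ne^{-2b/\gamma_n}\to\infty$, where $b$ is the largest cost in a minimum spanning tree. If $b$ exceeds the smallest positive cost, then near the critical temperature every ambiguity ball containing the true law is polynomially wider than $n^{-1/2}$. Finally, we give a finite-support calibration whose error does not depend on the temperature. For symmetric zero-diagonal costs with a positive semidefinite Gibbs kernel, the calibrated set has the correct size up to a factor $1+O((\log n)^{3/2}(np_{\min})^{-1/2})$.

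## 1 Introduction

An ambiguity set in distributionally robust optimization (DRO) needs a geometry and a radius. Guo (2026) constructs a family of geometries by subtracting from the entropic transport cost its tangent at the nominal law. On a finite support with cost matrix $C$, the result is
$$
D_\gamma(q\Vert p)=\gamma\,\mathrm{KL}\big(\Pi_\gamma^{q,p}\,\Vert\,\Pi_\gamma^{p,p}\big),\tag{1}
$$
where $\Pi_\gamma^{q,p}$ is the entropic optimal plan. The family runs from optimal transport (OT) at low temperature to a multiple of KL at high temperature. For fixed $\gamma$, Guo chooses the radius from a generalized chi-square limit, and it has order $1/n$.

The low-temperature and large-sample limits do not commute, because an OT radius has order $n^{-1/2}$. Two equally weighted points at cost $b$ show why. Their self-plan exchanges mass of order $e^{-b/\gamma}$. Moving a further mass $j\ll e^{-b/\gamma}$ costs about $\gamma e^{b/\gamma}j^2/2$, whereas moving a small mass $j\gg e^{-b/\gamma}$ costs about $j(b-\gamma\log(1/j))$. Sampling produces $j\asymp n^{-1/2}$. This raises the question:

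> Which laws lie between the OT and chi-square limits, and is there one calibration that works at all temperatures?

The controlling parameter is
$$
\tau_n=\tfrac12\gamma_n\log n .
$$
When $\tau_n\to\tau$, sampling noise is transported at the soft-thresholded cost $(C-\tau)_+$. Pairs of cost at most $\tau$ exchange mass for free, and the OT-type fluctuation disappears once these pairs connect the support.

**Contributions.**

1. For arbitrary compact supports and continuous costs, we find the limit law of the entropic cost and its potentials when $\tau_n\to\tau\in(0,\infty)$ and the population potentials converge. No dimension, density or smoothness assumption is used (Theorem 3.1).
2. For a fixed finite support and a symmetric cost vanishing only on the diagonal, we treat every sequence $\gamma_n\to0$, including the critical window. This decides when the chi-square radius is exact and gives the exponent of the unavoidable width of the ambiguity set (Theorems 4.1 and 4.2).
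3. For symmetric zero-diagonal costs on a finite support, we prove a nonasymptotic calibration guarantee that is uniform in $\gamma$ and in the size of the costs. For positive semidefinite kernels it needs only polylogarithmically many expected observations at each support point (Theorem 5.1).

**Closest work.** Sommerfeld and Munk (2018) derive the unregularized limit on finite spaces. Fixed-temperature limits are due to Bigot et al. (2019) and Klatt et al. (2020) on finite spaces, and to Mena and Niles-Weed (2019), del Barrio et al. (2023) and Goldfeld et al. (2024) in Euclidean space. The two finite-space papers also recover the OT law when the temperature vanishes quickly. In particular, the condition $\gamma_n=o(1/\log n)$ appears in Klatt et al. for the transport cost of the regularized plan. On the other side, bounds with constants exponential in $1/\gamma$ (Rigollet and Stromme, 2025) are effective when $\gamma_n\log n$ is large. We know of no earlier description of the laws between these ranges, or of the threshold.

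Mordant (2024) studies decreasing temperature for regular densities, and Mordant and Xu (2026) study the low-temperature Sinkhorn metric at finitely supported measures. The selection of a dual solution at zero temperature is due to Cominetti and San Martín (1994). Our use of quadratic growth of the empirical dual follows Rigollet and Stromme (2025) and Stromme (2024). The hyperbolic cosine energy of Section 4 is familiar from large deviations of jump processes (Mielke et al., 2014).

## 2 Tangent remainders and the connectivity threshold

### 2.1 Compact supports

Let $P,Q$ have full support on compact metric spaces $\mathcal X,\mathcal Y$, and let $c$ be continuous. Put $\mu=P\otimes Q$, and write $\mu h$ for $\int h\,d\mu$. Let $\mathcal H$ be the space of continuous functions $h=u\oplus v$, meaning $h(x,y)=u(x)+v(y)$. The entropic cost is
$$
\mathrm{OT}_\gamma(P,Q)=\min_{\pi\in\Gamma(P,Q)}\{\pi c+\gamma\,\mathrm{KL}(\pi\Vert\mu)\}
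=\max_{h\in\mathcal H}\{\mu h-\gamma\,\mu(e^{(h-c)/\gamma}-1)\},\tag{2}
$$
where $\Gamma(P,Q)$ is the set of couplings. Let $h_\gamma$ be the maximizer and $W_c(P,Q)$ the unregularized cost.

Let $P_n$ be the empirical law of $n$ independent draws from $P$. Let $Q_n$ be either $Q$ itself or an independent empirical law of size $n$. Put $\mu_n=P_n\otimes Q_n$, and let $\widehat h_n$ be the empirical maximizer at temperature $\gamma_n$, extended off the sample by the Schrödinger equations. All these potentials inherit the modulus of continuity of $c$, so they lie in one compact subset of $\mathcal H$ in the uniform norm (Nutz, 2022). The *tangent remainder* is
$$
R_n=\mathrm{OT}_{\gamma_n}(P_n,Q_n)-\mathrm{OT}_{\gamma_n}(P,Q)-(\mu_n-\mu)h_{\gamma_n}.
$$

We assume
$$
\tau_n\to\tau\in(0,\infty),\qquad h_{\gamma_n}\to h_0\ \text{ uniformly}.\tag{3}
$$
The second condition always holds along a subsequence. It holds for the whole family $\gamma\downarrow0$ in three cases: finite supports (Cominetti and San Martín, 1994), a unique solution of the Kantorovich dual, and the self-transport setting of Corollary 3.2.

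The *slack* is $s=c-h_0\ge0$. Regard $\{s<t\}$ as the edge set of a bipartite graph on $\mathcal X\sqcup\mathcal Y$, and define
$$
\tau_c=\inf\{t>0:\ \{s<t\}\text{ is connected}\}.
$$

### 2.2 Finite supports

Let $\Delta_m$ be the probability simplex, $m\ge2$, and let $\mathcal T=\{v:\sum_xv_x=0\}$. In Sections 4 and 5, $C$ is finite, nonnegative and symmetric with zero diagonal. For interior $r\in\Delta_m$, the self-plan has the form
$$
\Pi^r_{xy}=a_xa_ye^{-C_{xy}/\gamma},\qquad a_x>0 .
$$
On $\Gamma(q,r)$, the entropic objective differs from $\gamma\,\mathrm{KL}(\cdot\Vert\Pi^r)$ by a constant. Hence (1) becomes
$$
D_\gamma(r+v\Vert r)=\gamma\min_{J\mathbf 1=v,\;J^{\mathsf T}\mathbf 1=0}\ \sum_{x,y}\Pi^r_{xy}\,\phi(J_{xy}/\Pi^r_{xy}),\tag{4}
$$
where $\phi(z)=(1+z)\log(1+z)-z$ for $z\ge-1$ and $\phi=\infty$ otherwise. We write
$$
\mathcal U_\rho(r)=\{q:D_\gamma(q\Vert r)\le\rho\},\qquad \Sigma_r=\operatorname{Diag}(r)-rr^{\mathsf T},\qquad Z_r\sim\mathcal N(0,\Sigma_r).
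$$

Throughout, $Y_n\le n^{\alpha+o_P(1)}$ means that $\mathbb P(Y_n>n^{\alpha+\eta})\to0$ for every $\eta>0$. Equality means that the corresponding lower bound also holds.

## 3 A continuum of limit laws

Let $\mathbb G_P,\mathbb G_Q$ be independent Brownian bridges for $P$ and $Q$, with $\mathbb G_Q=0$ when $Q_n=Q$. Put $\mathbb G(u\oplus v)=\mathbb G_Pu+\mathbb G_Qv$, and define
$$
\mathcal D_\tau=\{h\in\mathcal H:\ \mu h=W_c(P,Q),\quad c-h\ge\min(\tau,s)\}.
$$
These are the Kantorovich solutions that keep a prescribed margin from the constraints.

**Theorem 3.1 (Limit law at logarithmic temperature).** *Assume (3). Then $\mathcal D_\tau$ is a finite-dimensional compact polytope, and it equals $\{h_0\}$ if and only if $\tau\ge\tau_c$. Jointly,*
$$
\sqrt n\,\big[\mathrm{OT}_{\gamma_n}(P_n,Q_n)-\mathrm{OT}_{\gamma_n}(P,Q)\big]\Rightarrow\max_{h\in\mathcal D_\tau}\mathbb G(h),
\qquad
\widehat h_n\Rightarrow\operatorname*{arg\,max}_{h\in\mathcal D_\tau}\mathbb G(h).\tag{5}
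$$
*The second convergence is in the uniform norm, and the maximizer is almost surely unique. If $\tau>\tau_c$, then*
$$
|R_n|\le n^{-1+\tau_c/(2\tau)+o_P(1)},\tag{6}
$$
*with equality when $\tau_c>0$.*

Setting $\tau=0$ in the definition gives the whole Kantorovich solution set, which governs the law of Sommerfeld and Munk. The polytope shrinks as $\tau$ grows. Below $\tau_c$, the limit has positive mean and the empirical potentials stay random. From $\tau_c$ on, the limit is centered Gaussian and the potentials are consistent.

The rate (6) can be written $n^{-1}e^{(\tau_c+o_P(1))/\gamma_n}$. At this temperature scale, the exponential constant in the fast rate is therefore set by $\tau_c$. If either support is connected, then $\tau_c=0$.

For the Sinkhorn divergence
$$
S_\gamma(P',P)=\mathrm{OT}_\gamma(P',P)-\tfrac12\mathrm{OT}_\gamma(P',P')-\tfrac12\mathrm{OT}_\gamma(P,P),
$$
the limit needs no hypothesis on potentials.

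**Corollary 3.2 (Soft thresholding).** *Let $P$ have full support on a compact metric space. Let $c$ be continuous, nonnegative, symmetric and zero on the diagonal. With $Q=P$, we have $h_\gamma\to0$ as $\gamma\downarrow0$. If $\tau_n\to\tau\in(0,\infty)$, then*
$$
\sqrt n\,S_{\gamma_n}(P_n,P)\Rightarrow\max\{\mathbb G_Pu:\ |u(x)-u(y)|\le(c(x,y)-\tau)_+\text{ for all }x,y\}.
$$

For example, take the squared distance and a support with two connected components at distance $d$, of masses $\theta$ and $1-\theta$. In every dimension, the limit is $(d^2-\tau)_+\sqrt{\theta(1-\theta)}\,|\mathcal N(0,1)|$.

The law in (5) can be estimated without knowing the phase, provided smaller samples are run at a higher temperature.

**Corollary 3.3 (Subsampling at double temperature).** *Assume (3), with $h_\gamma\to h_0$ as $\gamma\downarrow0$. Split the data into $\lfloor n/k\rfloor$ disjoint blocks of size $k=\lfloor\sqrt n\rfloor$. Let $(P^{(i)},Q^{(i)})$ be their empirical laws, with $Q^{(i)}=Q$ when $Q_n=Q$. The empirical distribution of the numbers*
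$$
\sqrt k\,\big[\mathrm{OT}_{2\gamma_n}(P^{(i)},Q^{(i)})-\mathrm{OT}_{2\gamma_n}(P_n,Q_n)\big]
$$
*converges weakly, in probability, to the law of $\max_{\mathcal D_\tau}\mathbb G$.*

## 4 The critical window and its consequences for DRO

Fix an interior $p\in\Delta_m$ and assume $\Delta_C:=\min_{x\ne y}C_{xy}>0$. Let $b$ be the least number such that the edges $e=\{x,y\}$ with $C_e\le b$ connect the support. This is the largest cost in a minimum spanning tree, and it equals $\tau_c$.

For $N\sim\operatorname{Multinomial}(n,p)$ and fixed $a>0$, put
$$
\widetilde p_n=\frac{N+a\mathbf 1}{n+ma},\qquad D_n=D_{\gamma_n}(p\Vert\widetilde p_n),\qquad\kappa_n=\sqrt n\,e^{-b/\gamma_n}.
$$
Thus $D_n$ is the smallest radius whose ball contains the true law.

A *flow* with divergence $z\in\mathcal T$ is an antisymmetric matrix $j$ with $\sum_yj_{xy}=z_x$. Put $\omega_e=2\sqrt{p_xp_y}$, and let
$$
g(j,k)=j\operatorname{arsinh}(j/k)-\sqrt{j^2+k^2}+k
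$$
be the convex conjugate of $u\mapsto k(\cosh u-1)$. For even edge costs $\varphi_e$, define
$$
\mathcal M[\varphi](z)=\min\Big\{\sum_{e:\,C_e=b}\varphi_e(j_e):\ \operatorname{div}j=z,\ \ j_e=0\text{ if }C_e>b\Big\}.
$$
In this problem, edges with $C_e<b$ are free.

**Theorem 4.1 (All vanishing temperatures).** *Let $\gamma_n\to0$. The following limits hold in distribution, and each limit is almost surely positive.*

| | Regime | Statistic | Limit |
|---|---|---|---|
| (i) | $\tau_n\to\tau\in[0,b)$ | $\sqrt n\,D_n$ | $\min_{\operatorname{div}j=Z_p}\sum_e(C_e-\tau)_+\lvert j_e\rvert$ |
| (ii) | $\tau_n\to b$ and $\kappa_n\to0$ | $\sqrt n\,D_n/(b-\tau_n)$ | $\mathcal M[\,\lvert j\rvert\,](Z_p)$ |
| (iii) | $\kappa_n\to\kappa\in(0,\infty)$ | $\sqrt n\,D_n/\gamma_n$ | $\mathcal M[\,g(j,\kappa\omega_e)\,](Z_p)$ |
| (iv) | $\kappa_n\to\infty$ | $\kappa_n\sqrt n\,D_n/\gamma_n$ | $\mathcal M[\,j^2/(2\omega_e)\,](Z_p)$ |

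*Every sequence $\gamma_n\to0$ has a subsequence in one of these regimes. The same limits hold with $S_{\gamma_n}(\widetilde p_n,p)$ in place of $D_n$.*

Let $H_{\gamma,r}$ be the Hessian of $D_\gamma(\cdot\Vert r)$ at $r$. Guo's plug-in radius $\rho_n^\chi$ is the $(1-\delta)$-quantile of $Z_r^{\mathsf T}H_{\gamma_n,r}Z_r/(2n)$, evaluated at $r=\widetilde p_n$.

**Theorem 4.2 (Coverage and width).** *In the same setting, fix $\delta\in(0,1)$ and let $\gamma_n\to0$.*

*(a) The coverage $\mathbb P(D_n\le\rho_n^\chi)$ tends to $1-\delta$ if and only if $\kappa_n\to\infty$. Its limit lies in $(1-\delta,1)$ when $\kappa_n\to\kappa\in(0,\infty)$, and equals $1$ when $\kappa_n\to0$. If $\tau_n\to\tau<b/2$, then $\mathcal U_{\rho_n^\chi}(\widetilde p_n)$ is the whole simplex with probability tending to one.*

*(b) If $\tau_n\to\tau\in(0,\infty)$, the smallest ball containing $p$ satisfies*
$$
\max_{q\in\mathcal U_{D_n}(\widetilde p_n)}\Vert q-\widetilde p_n\Vert_1
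=n^{-\frac12+\frac{(\min(\tau,b)-\Delta_C)_+}{4\tau}+o_P(1)}.\tag{7}
$$

The left side of (7) is the largest gap between robust and nominal risk over losses bounded by one. At $\tau=b$, its exponent is $-\frac14-\frac{\Delta_C}{4b}$. When $\Delta_C<b$, no choice of radius that covers the true law restores the parametric rate. The budget needed to cross the bottleneck buys much larger moves along cheaper edges.

The coverage experiment of Guo (2026) has $b=1/16$ and $\gamma\ge0.2$, so its critical sample size $e^{2b/\gamma}$ is below $2$. In the three-point example of that paper at $\gamma=0.05$, the critical sample size is $e^{40}$.

## 5 Calibration at every temperature

Below the critical temperature, the quadratic approximation of $D_\gamma$ fails, but the Gaussian approximation of the sampling error does not. We therefore keep only the latter. Define
$$
\rho_\delta(r)=\inf\big\{\rho:\ \mathbb P\big(r+Z_r/\sqrt n\in\mathcal U_\rho(r)\big)\ge1-\delta\big\}.
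$$
With $\widehat p=N/n$, let $\widehat{\mathcal U}=\mathcal U_{\rho_\delta(\widehat p)}(\widehat p)$. If a count vanishes or the radius is infinite, take $\widehat{\mathcal U}=\Delta_m$. Write $\widehat{\mathcal U}^{\,t}=\widehat p+t(\widehat{\mathcal U}-\widehat p)$ for the dilation by $t$.

**Theorem 5.1 (Temperature-uniform calibration).** *There is a universal constant $K$ with the following property. Let $C$ be nonnegative and symmetric with zero diagonal, and let $\gamma>0$. Put $\chi=1$ if the matrix $(e^{-C_{xy}/\gamma})$ is positive semidefinite, and $\chi=m^2$ otherwise. Suppose $1/n\le\delta\le1/4$ and*
$$
\varepsilon:=K\chi\,\frac{(\log n)^{3/2}}{\sqrt{np_{\min}}}\le\frac12 .
$$
*Then*
$$
\mathbb P\big(p\in\widehat{\mathcal U}^{\,1+\varepsilon}\big)\ge1-\delta-\frac2n,\qquad
\mathbb P\big(p\in\widehat{\mathcal U}^{\,1-\varepsilon}\big)\le1-\delta+\frac2n,\tag{8}
$$
*and $\big|\mathbb P(p\in\widehat{\mathcal U})-(1-\delta)\big|\le\sqrt m\,\varepsilon$.*

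Squared Euclidean, Euclidean and $\ell_1$ costs have $\chi=1$ at every temperature. By (8), with probability at least $1-\delta-2/n$, all loss vectors $L$ simultaneously satisfy
$$
p^{\mathsf T}L\le\widehat p^{\mathsf T}L+(1+\varepsilon)\Big(\max_{q\in\widehat{\mathcal U}}q^{\mathsf T}L-\widehat p^{\mathsf T}L\Big).
$$
The maximum is still computed by Guo's scalar log-sum-exp dual. Estimating the radius by simulation takes one entropic transport solve per Gaussian draw. For comparison, the finite-sample radius in Guo (2026) contains the factor $e^{2\max C/\gamma}$ and requires $n\gtrsim m/p_{\min}^2$.

## 6 Limitations and conclusion

The passage from OT to chi-square behavior is a connectivity transition at temperature of order $1/\log n$. It changes the limit law, the validity of the quadratic radius, and the attainable width of the ambiguity set. Calibrating the full discrepancy against Gaussian noise remains accurate across the transition.

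Sections 3 and 4 keep the population and the cost fixed and give no rate of distributional convergence. Theorem 3.1 requires convergent potentials, and the case $\tau=0$ is treated only in the setting of Section 4. In Theorem 5.1, the constant is not computed, the quantile is taken to be exact, and very light atoms are excluded. We do not claim that its logarithmic power or the factor $m^2$ is optimal.

## Appendix A. Proofs for compact supports

### A.1 Clusters and the polytope

Write $\gamma=\gamma_n$ and $\xi=e^{(h_\gamma-c)/\gamma}$. The Schrödinger equations state that $\int\xi(x,\cdot)\,dQ=\int\xi(\cdot,y)\,dP=1$ for all $x,y$. Together with (3), they give
$$
\mu(h\xi)=\mu h\quad(h\in\mathcal H),\qquad \xi=n^{-s/(2\tau)+o(1)}\ \text{ uniformly}.\tag{9}
$$
By full support and continuity, the Schrödinger equations force $\min_ys(x,y)=0$ for every $x$ and $\min_xs(x,y)=0$ for every $y$. Hence $s\ge0$, $\Vert\xi\Vert_\infty=n^{o(1)}$ and $\mu(s\xi)\to0$. Moreover,
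$$
\mu h_0=\mu(c\xi)-\mu(s\xi)\ge W_c(P,Q)-o(1),
$$
so $h_0$ solves the Kantorovich dual. The same argument applies to every cluster point of $h_\gamma$ as $\gamma\downarrow0$.

Fix $t>0$. Every vertex of $\{s<t\}$ has a neighbor, so the components of this graph are open. By compactness there are finitely many. We write them as $A_i\sqcup B_i$, where both parts are clopen and have positive mass. The space
$$
\mathcal H_t=\{h\in\mathcal H:h=0\text{ on }\{s<t\}\}
$$
is spanned by the functions $1_{A_i}\oplus(-1_{B_i})$. It is trivial exactly when the graph is connected. For $h\in\mathcal H_t$, (9) gives $\Vert h\xi\Vert_\infty\to0$, and therefore $\mu h=0$.

Put $\mathcal P_\tau=\mathcal D_\tau-h_0=\{h\in\mathcal H:\mu h=0,\ h\le(s-\tau)_+\}$.

**Lemma A.1.** *The set $\mathcal P_\tau$ is a compact polytope in $\mathcal H_\tau$. It equals $\{0\}$ if and only if $\tau\ge\tau_c$.*

*Proof.* Suppose $\mu h=0$ and $h\le0$ on $\{s<t\}$. By (9),
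$$
\mu(h_-\xi)=\mu(h_+\xi)\le n^{-t/(2\tau)+o(1)}.
$$
A point with $h<0$ and $s<t$ would have a neighborhood contradicting this bound. Hence $h\in\mathcal H_t$.

Taking $t=\tau$ gives $\mathcal P_\tau\subset\mathcal H_\tau$. Elements of $\mathcal H_\tau$ are constant on each $A_i\times B_k$, so there are finitely many constraints. The upper bounds and $\mu h=0$ imply boundedness.

If $0\ne h\in\mathcal P_\tau$, let $\eta$ be its least positive value. Then $h\le0$ on $\{s<\tau+\eta\}$, so $h\in\mathcal H_{\tau+\eta}$ and $\tau<\tau_c$. Conversely, if $\tau<t<\tau_c$, all sufficiently small elements of $\mathcal H_t\ne\{0\}$ belong to $\mathcal P_\tau$. ∎

Let $\Vert\cdot\Vert_n$ be the norm of $L^2(\mu_n)$.

**Lemma A.2.** *For each $t>0$ there are $t'<t$ and $K<\infty$ such that, with probability tending to one, every $h\in\mathcal H$ admits $\bar h\in\mathcal H_t$ with*
$$
\Vert h-\bar h\Vert_n^2\le K\mu_n(h^21_{s\le t'}).
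$$
*The graphs $\{s\le t'\}$ and $\{s<t\}$ have the same components.*

*Proof.* Every edge of $\{s<t\}$ lies in an open rectangle $U\times V$ on which $\sup s<t$. Choose finitely many such rectangles whose sides cover $\mathcal X$ and $\mathcal Y$. Call two rectangles linked if their $U$-sides or their $V$-sides meet. By adding finitely many rectangles along paths, we make those in each component connected by links. Let $t'$ be the largest of the suprema. This proves the last assertion.

With probability tending to one, all sides and their nonempty pairwise intersections have empirical mass bounded below. For $h=u\oplus v$, the empirical average of $h^2$ over $U\times V$ is
$$
\operatorname{Var}_U(u)+\operatorname{Var}_V(v)+(\bar u_U+\bar v_V)^2,
$$
where bars denote empirical means. Each term is therefore at most $K\mu_n(h^21_{s\le t'})$. The squared difference of the means over two intersecting sides obeys a bound of the same form. Following links shows that $u$ is within the claimed $L^2$ distance of a constant $\alpha_i$ on $A_i$, and $v$ is within that distance of $-\alpha_i$ on $B_i$. These constants define $\bar h$. ∎

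### A.2 Proof of Theorem 3.1

Let $\Psi(z)=e^z-1-z$, and put
$$
\ell_n(h)=\mu_n(h(1-\xi)),\qquad V_n(h)=\gamma\,\mu_n(\xi\,\Psi(h/\gamma))\ge0,\qquad\mathbb G_n=\sqrt n(\mu_n-\mu).
$$
Substituting $h_\gamma+h$ into the empirical version of (2) gives the exact identity
$$
R_n=\gamma\,\mu_n(1-\xi)+R_n^*,\qquad R_n^*=\max_{h\in\mathcal H}\{\ell_n(h)-V_n(h)\}\ge0.\tag{10}
$$
The maximum is attained at $h_n^*=\widehat h_n-h_\gamma$, which lies in a fixed compact set.

**Preliminary estimates.** The kernel $1-\xi$ is centered in each variable. Consequently $\mu_n(1-\xi)$ has second moment at most $\Vert\xi\Vert_\infty^2/n^2$. Its two partial averages, against $P_n$ and against $Q_n$, have expected squared empirical norms at most $\Vert\xi\Vert_\infty^2/n$. These averages determine its projection onto $\mathcal H$ in $L^2(\mu_n)$. Thus, uniformly in $h\in\mathcal H$,
$$
|\mu_n(1-\xi)|\le n^{-1+o_P(1)},\qquad|\ell_n(h)|\le n^{-1/2+o_P(1)}\Vert h\Vert_n.\tag{11}
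$$

By (9), $\sqrt n\,\ell_n(h)=\mathbb G_n(h)-\mathbb G_n(h\xi)$. On the finite-dimensional space $\mathcal H_t$ we have $\Vert h\xi\Vert_\infty=o(\Vert h\Vert_\infty)$, so
$$
\sqrt n\,\ell_n(h)=\mathbb G_n(h)+o_P(1)\Vert h\Vert_\infty\qquad(h\in\mathcal H_t).\tag{12}
$$

Finally, $\Psi(z)\ge z^2/(2+2|z|)$. Since $h_n^*$ is bounded, Lemma A.2 and (9) provide $\bar h_n\in\mathcal H_t$ such that, with probability tending to one,
$$
V_n(h_n^*)\ge n^{-t'/(2\tau)-o(1)}\Vert h_n^*-\bar h_n\Vert_n^2.\tag{13}
$$

**Lower bound.** Fix $\theta\in(0,1)$ and a nonzero $h\in\mathcal P_\tau$ with least positive value $\eta$. On $\{h>0\}$ we have $\theta h-s\le-\tau-(1-\theta)\eta$. Because $\mu(h\xi)=0$,
$$
\mathbb E\,V_n(\theta h)=\gamma\,\mu\big(\xi(e^{\theta h/\gamma}-1)\big)\le n^{-1/2-(1-\theta)\eta/(2\tau)+o(1)}.
$$
Apply this bound and (12) to the finitely many vertices of $\mathcal P_\tau$, and let $\theta\uparrow1$. We obtain
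$$
\sqrt n\,R_n^*\ge\max_{\mathcal P_\tau}\mathbb G_n-o_P(1).\tag{14}
$$

**Upper bound.** By (10) and (11),
$$
V_n(h_n^*)\le\ell_n(h_n^*)\le n^{-1/2+o_P(1)}.\tag{15}
$$
For each fixed radius, all balls of that radius have $\mu_n$-mass bounded below with probability tending to one.

Suppose $h_n^*\ge(s-\tau)_++\eta$ at some point, for a fixed $\eta>0$. By equicontinuity, the same holds with $\eta/2$ on a ball of fixed radius. This gives $V_n(h_n^*)\ge n^{-1/2+\eta/(4\tau)-o(1)}$, contrary to (15). Hence
$$
h_n^*\le(s-\tau)_++o_P(1)\quad\text{uniformly}.
$$

Now use (13) with $t=\tau$. Since $t'<\tau$, (15) shows that $\Vert h_n^*-\bar h_n\Vert_n$ is at most a negative power of $n$, with probability tending to one. By (11), $\ell_n(h_n^*-\bar h_n)=o_P(n^{-1/2})$. Equicontinuity on each $A_i\times B_k$ also gives $\Vert h_n^*-\bar h_n\Vert_\infty=o_P(1)$.

Thus $\bar h_n$ is bounded, lies in $\mathcal H_\tau$, and violates the constraints of $\mathcal P_\tau$ by $o_P(1)$. By compactness, its distance to $\mathcal P_\tau$ is $o_P(1)$. Using (12),
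$$
\sqrt n\,R_n^*\le\sqrt n\,\ell_n(h_n^*)=\mathbb G_n(\bar h_n)+o_P(1)\le\max_{\mathcal P_\tau}\mathbb G_n+o_P(1).\tag{16}
$$

**Passage to the limit.** A variance bound gives $\mathbb G_n(h_\gamma-h_0)=o_P(1)$. The first limit in (5) now follows from (10), (14), (16) and the multivariate central limit theorem on $\operatorname{span}(h_0,\mathcal H_\tau)$.

The same inequalities show that $\bar h_n$ maximizes $\mathbb G_n$ over $\mathcal P_\tau$ up to $o_P(1)$. Every nonzero $u\oplus v\in\mathcal H_\tau$ has nonconstant $u$, so $\mathbb G$ is nondegenerate on $\mathcal H_\tau$. Its maximizer is therefore almost surely a unique vertex. Continuity of the maximizer at such linear forms proves the joint limit.

**The supercritical rate.** Let $\tau>\tau_c$. For any $t>\tau_c$ we have $\bar h_n=0$ in (13). Hence
$$
R_n^*\le\sup_{z\ge0}\big\{n^{-1/2+o_P(1)}z-n^{-t/(2\tau)-o(1)}z^2\big\}=n^{-1+t/(2\tau)+o_P(1)}.
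$$
Letting $t\downarrow\tau_c$ and using (11) proves (6).

If $\tau_c>0$, the last assertion of Lemma A.2 shows that $\{s<\tau_c\}$ is disconnected. Fix $0\ne h\in\mathcal H_{\tau_c}$ and $\eta>0$. Test (10) with $\pm\lambda h$, where $\lambda=n^{-1/2+\tau_c/(2\tau)-\eta}$. Since $\lambda=o(\gamma)$,
$$
V_n(\pm\lambda h)\le\lambda^2n^{-\tau_c/(2\tau)+o(1)}=o(\lambda n^{-1/2}).
$$
By (12), $R_n^*\ge\lambda n^{-1/2}(|\mathbb G_n(h)|-o_P(1))$. As $\eta$ is arbitrary, this gives the matching lower bound. ∎

### A.3 Proofs of Corollaries 3.2 and 3.3

In Corollary 3.2, uniqueness and symmetry give $h_\gamma=f_\gamma\oplus f_\gamma$. Any cluster point $f\oplus f$ is a Kantorovich solution. Hence $2f(x)\le c(x,x)=0$ and $Pf=0$, so $f=0$ and $s=c$. The same diagonal argument shows that every element of $\mathcal D_\tau$ has the form $u\oplus(-u)$. This identifies the constraint set.

The linear terms cancel in the Sinkhorn divergence, leaving
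$$
S_\gamma(P_n,P)=R_n-\tfrac12R_n'.
$$
Here $R_n$ is the one-sample remainder and $R_n'$ is the remainder with $\mu_n=P_n\otimes P_n$. It suffices to show that $R_n'=o_P(n^{-1/2})$.

Identity (10) still holds. So does (11), because the diagonal terms contribute $O(\Vert\xi\Vert_\infty/n)$. The maximizer now has the form $u\oplus u$. Fix $t\in(0,\tau)$ and cover the space by finitely many open sets $U$ with $c\le t$ on $U\times U$. The average of $(u\oplus u)^2$ over $U\times U$ is at least twice the average of $u^2$ over $U$. Thus (13) holds with $\bar h_n=0$ and $t'=t$. It follows that $|R_n'|\le n^{-1+t/(2\tau)+o_P(1)}$, as required.

For Corollary 3.3, Theorem 3.1 with parameter $2\tau$ shows that replacing the centering by $\mathrm{OT}_{2\gamma_n}(P,Q)$ shifts all block statistics by $O_P(\sqrt{k/n})=o_P(1)$. After this replacement they are independent and identically distributed. Since $\frac12(2\gamma_n)\log k\to\tau$, their common law converges to the first limit in (5). The law of large numbers for bounded test functions completes the proof. ∎

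## Appendix B. Proofs for the critical window

### B.1 Reduction to a network

Define
$$
\mathcal E_\gamma(v)=\gamma\min_{\operatorname{div}j=v}\sum_eg\big(j_e,\omega_ee^{-C_e/\gamma}\big).
$$
A minimizing flow has no directed cycle, since cancelling one lowers the cost. It therefore satisfies $|j_e|\le\Vert v\Vert_1$.

**Lemma B.1.** *As $\gamma\to0$, $r\to p$ and $0\ne v\to0$ in $\mathcal T$, with no relation between the three rates,*
$$
D_\gamma(r+v\Vert r)/\mathcal E_\gamma(v)\to1 .
$$

*Proof.* Since $a_x^2\le r_x$, the off-diagonal entries of $\Pi=\Pi^r$ are at most $e^{-\Delta_C/\gamma}$. Hence $a_x^2\to p_x$ and $2\Pi_e\sim\omega_ee^{-C_e/\gamma}$.

In (4), the diagonal of $J$ is determined by $J_{xx}=-\sum_{y\ne x}J_{yx}$. The remaining constraint says that $j=J-J^{\mathsf T}$ has divergence $v$. The conjugate of $\phi$ is $\Psi$, and $\Psi(u)+\Psi(-u)=2(\cosh u-1)$. Therefore
$$
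\min_{J_{xy}-J_{yx}=j_e}\Pi_e\big[\phi(J_{xy}/\Pi_e)+\phi(J_{yx}/\Pi_e)\big]=g(j_e,2\Pi_e).
$$
The two minimizers have the form $\Pi_e(e^{\pm u}-1)$. They have opposite signs, so both are at most $|j_e|$ in absolute value.

Dropping the diagonal terms from (4) gives the lower bound $\gamma\min\sum_eg(j_e,2\Pi_e)$. For the upper bound, take the minimizer of this reduced problem and restore its diagonal, which is feasible for small $v$. Using $z^2/(2+2|z|)\le\phi(z)\le z^2$, the added cost is at most
$$
\gamma K\sum_{x\ne y}J_{xy}^2\le K'\big(e^{-\Delta_C/\gamma}+\Vert v\Vert_1\big)\,\gamma\sum_{x\ne y}\Pi_{xy}\,\phi(J_{xy}/\Pi_{xy}),
$$
with constants depending only on $p$. This is a vanishing fraction of the lower bound.

Finally, $\partial_jg=\operatorname{arsinh}(j/k)$. Concavity of $\operatorname{arsinh}$ on $[0,\infty)$ gives $g(j,k)/\theta\le g(j,\theta k)\le g(j,k)$ for $\theta\ge1$. We may therefore replace $2\Pi_e$ by $\omega_ee^{-C_e/\gamma}$. ∎

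### B.2 Proof of Theorem 4.1

By Skorokhod's representation, assume $z_n=\sqrt n(p-\widetilde p_n)\to Z_p$ almost surely. Lemma B.1 and the homogeneity of $g$ give
$$
\sqrt n\,D_n\sim\gamma_n\min_{\operatorname{div}j=z_n}\sum_eg(j_e,k_{n,e}),\qquad
k_{n,e}=\omega_ee^{(\tau_n-C_e)/\gamma_n}=\kappa_n\omega_ee^{(b-C_e)/\gamma_n}.
$$

We use the following observation. Suppose the rescaled edge costs converge locally uniformly on a connected spanning set of edges. Suppose they tend to infinity at every $j\ne0$ on all other edges. Then the minimum converges to the minimum of the limiting problem. For the upper bound, take a flow optimal for the limit and route $z_n-Z_p$ on a spanning tree of finite-cost edges. For the lower bound, minimizers are bounded, and their limit points vanish on the other edges because each cost is increasing in $|j|$.

The function $g$ decreases in $k$ and satisfies
$$
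g(j,k)=|j|\log(1+|j|/k)+O(|j|),\qquad g(j,k)\le\frac{j^2}{2k}.
$$
The second bound is asymptotically sharp as $j/k\to0$. The four regimes are as follows.

- In (i), $\gamma_ng(j,k_{n,e})\to(C_e-\tau)_+|j|$ on every edge.
- In (ii), $b-\tau_n=\gamma_n\log(1/\kappa_n)$. The costs $g(j,k_{n,e})/\log(1/\kappa_n)$ tend to $0$, $|j|$ or $\infty$ according as $C_e<b$, $C_e=b$ or $C_e>b$.
- In (iii), the corresponding limits of $g(j,k_{n,e})$ are $0$, $g(j,\kappa\omega_e)$ and $\infty$.
- In (iv), the corresponding limits of $\kappa_ng(j,k_{n,e})$ are $0$, $j^2/(2\omega_e)$ and $\infty$.

The edges with $C_e\le b$ are connected, so the observation applies. The edges with $C_e<b$ are not connected, and $Z_p$ almost surely has nonzero total on each of their components. Hence all four limits are positive. Choosing a subsequence along which $\kappa_n$ and $\tau_n$ converge in $[0,\infty]$ shows that the regimes are exhaustive.

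Expanding $\log\Pi^r$ gives
$$
S_\gamma(q,r)=D_\gamma(q\Vert r)-\tfrac\gamma2\,\mathrm{KL}(\Pi^q\Vert\Pi^r).
$$
For $(q,r)=(p,\widetilde p_n)$, Lemma C.1 below shows that the entrywise log-ratio of the two self-plans is $O_P(n^{-1/2})$, uniformly in $\gamma$. The last term is therefore $O_P(\gamma_n/n)$, which is negligible in every regime. ∎

### B.3 Proof of Theorem 4.2

**(a)** Put $\mathcal Q=\mathcal M[j^2/(2\omega_e)]$. Lemma B.1 is uniform in small $v$. We may therefore take $v=tz$ and let $t\to0$ first. The observation in B.2 then gives
$$
\frac{e^{-b/\gamma}}{2\gamma}\,z^{\mathsf T}H_{\gamma,r}z\to\mathcal Q(z)\qquad(\gamma\to0,\ r\to p).
$$
Let $q_\delta>0$ be the $(1-\delta)$-quantile of $\mathcal Q(Z_p)$. It follows that
$$
\rho_n^\chi=\frac{\gamma_n}{\kappa_n\sqrt n}\,(q_\delta+o_P(1)).\tag{17}
$$
In regime (iv), the coverage tends to $1-\delta$.

In regime (iii), it tends to $\mathbb P\big(\kappa\,\mathcal M[g(j,\kappa\omega_e)](Z_p)\le q_\delta\big)$. Both this function and $\mathcal Q$ depend only on the totals of $z$ over the components of $\{C_e<b\}$. For nonzero totals, $\kappa\,\mathcal M[g(j,\kappa\omega_e)]<\mathcal Q$, because $g(j,k)<j^2/(2k)$ for $j\ne0$. In the space of totals, the sublevel set is thus a compact convex neighborhood of the ellipsoid $\{\mathcal Q\le q_\delta\}$. Its Gaussian measure lies in $(1-\delta,1)$.

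If $\kappa_n\to0$, then regimes (i) and (ii) give $D_n=O_P(\gamma_n\log(1/\kappa_n)/\sqrt n)$. By (17), $D_n/\rho_n^\chi\to0$ in probability. Passing to subsequences proves the equivalence in (a).

If $\tau<b/2$, then $\rho_n^\chi\sim q_\delta\gamma_ne^{(b-2\tau_n)/\gamma_n}\to\infty$. On the other hand, $\sup_qD_{\gamma_n}(q\Vert\widetilde p_n)\le\gamma_n\max_{x,y}\log(1/\Pi^{\widetilde p_n}_{xy})=\max C+o_P(1)$. The ball is therefore the whole simplex.

**(b)** Theorem 4.1, applied along subsequences, gives
$$
D_n=n^{-1+\min(\tau,b)/(2\tau)+o_P(1)}.
$$
Put $w_e=e^{-C_e/\gamma_n}$. Since $\gamma_n\asymp1/\log n$, uniformly for $|j|\le2$,
$$
\gamma_n\,g(j,\omega_ew_e)=n^{o(1)}\min(j^2/w_e,|j|).
$$
Hence $\mathcal E_{\gamma_n}(v)\le2D_n$ forces every edge flow, and thus $\Vert v\Vert_1$, to be at most
$$
n^{o(1)}\max\Big(D_n,\sqrt{D_ne^{-\Delta_C/\gamma_n}}\Big).
$$
A flow on a single cheapest edge attains this order with $\mathcal E_{\gamma_n}(v)\le D_n/2$. The displayed quantity has the exponent in (7) and tends to zero. Lemma B.1 transfers both bounds to $D_{\gamma_n}$ for small $v$, and convexity of the ball excludes larger $v$. ∎

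## Appendix C. Proof of uniform calibration

In this appendix, $K$ denotes universal constants that may change from line to line.

### C.1 Stability in the nominal law

**Lemma C.1.** *If $\max_x|r_x/p_x-1|\le\eta\le1/4$, then for every $\gamma>0$,*
$$
\max_{x,y}\big|\log(\Pi^r_{xy}/\Pi^p_{xy})\big|\le\epsilon_1:=K\chi\eta\log(2/p_{\min}).
$$
*Consequently, for every $\rho$, each of the sets $\mathcal U_\rho(r)-r$ and $\mathcal U_\rho(p)-p$ contains $e^{-\epsilon_1}$ times the other.*

*Proof.* Let $\mathsf P=\operatorname{Diag}(r)^{-1}\Pi^r$, a Markov matrix that is self-adjoint in $L^2(r)$. We first show that
$$
I+\mathsf P\succeq\frac1{2\chi}I .
$$
This is immediate if the Gibbs kernel is positive semidefinite.

In general, the quadratic form of $I+\mathsf P$ is
$$
B(v)=\sum_{x<y}\Pi^r_{xy}(v_x+v_y)^2+2\sum_xa_x^2v_x^2 .
$$
For each $x$, choose $y$ with $\Pi^r_{xy}\ge r_x/m$. Since $C\ge0$, we have $\max(a_x^2,a_y^2)\ge r_x/m$. Together with $v_x^2\le2(v_x+v_y)^2+2v_y^2$, this gives $r_xv_x^2\le2mB(v)$. Summing over $x$ proves the claim.

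The matrix $A=(I-\mathsf P)/2$ has norm at most $1$ on $\ell_\infty$ and at most $1-1/(4\chi)$ on $L^2(r)$. Since $(I+\mathsf P)^{-1}=\frac12\sum_{k\ge0}A^k$,
$$
\Vert(I+\mathsf P)^{-1}\Vert_{\infty\to\infty}\le\frac12\sum_{k\ge0}\min\Big\{1,\ r_{\min}^{-1/2}\big(1-\tfrac1{4\chi}\big)^k\Big\}\le K\chi\log(2/r_{\min}).
$$
Differentiating the scaling equations gives $d\log r=(I+\mathsf P)\,d\log a$. Integration along the segment from $p$ to $r$ proves the first assertion.

The function $\Pi\,\phi(J/\Pi)$ decreases in $\Pi$ and is jointly homogeneous of degree one. If $\Pi^r\ge\theta\Pi^p$ entrywise, testing (4) with $\theta J$ yields
$$
D_\gamma(r+\theta v\Vert r)\le\theta D_\gamma(p+v\Vert p).
$$
Take $\theta=e^{-\epsilon_1}$, and then exchange $r$ and $p$. ∎

### C.2 A Gaussian coupling valid in every norm

Set $\eta=K_0\sqrt{\log n/(np_{\min})}$. By Bernstein's inequality, a universal $K_0$ makes the event
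$$
E=\{\max_x|\widehat p_x/p_x-1|\le\eta\}
$$
have probability at least $1-1/n$. The hypothesis of Theorem 5.1, with a large enough constant, ensures that $\eta\le1/4$, $m\le n$, and $n$ exceeds any prescribed universal constant. Put $W=\sqrt n(p-\widehat p)$.

We use two published facts.

1. A sum of independent centered real variables bounded by one can be coupled, for each $\lambda>0$, to a centered Gaussian of the same variance so that their difference exceeds $\lambda$ with probability at most $Ke^{-\lambda/K}$. This is the one-dimensional case of Zaitsev (1987), combined with Strassen's coupling theorem.
2. If $Z$ is centered Gaussian and $\mathbb P(\Vert Z\Vert\le1)\ge1/2$ for a seminorm, then $(\mathbb E\Vert Z\Vert^k)^{1/k}\le K\sqrt k$ for all $k\ge1$ (Ledoux and Talagrand, 1991, Chapter 3).

**Lemma C.2.** *Fix $r\in\Delta_m$ with $\max_x|r_x/p_x-1|\le\eta$. There is a coupling of $W$ and $Z_r$ such that every closed symmetric convex set $B$ with $\mathbb P(Z_r\in B)\ge1/2$ satisfies*
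$$
\mathbb P(W-Z_r\notin\epsilon_2B)\le\frac1n,\qquad\epsilon_2=K\frac{(\log n)^{3/2}}{\sqrt{np_{\min}}}.
$$

*Proof.* Let $\Vert\cdot\Vert$ be the gauge of $B$. The variational formula for variance gives
$$
(1-\eta)\Sigma_p\preceq\Sigma_r\preceq(1+\eta)\Sigma_p.
$$
Fact 2 and Gaussian comparison therefore give $(\mathbb E\Vert Z_p\Vert^k)^{1/k}\le K\sqrt k$. By Markov's inequality with $k\asymp\log n$,
$$
\mathbb E\Vert Y\Vert^k\le\mathbb E\Vert\theta Z_p\Vert^k\ \text{ for all }k\ge1
\quad\Longrightarrow\quad
\mathbb P\big(\Vert Y\Vert>K\theta\sqrt{\log n}\big)\le n^{-2}.\tag{18}
$$

Choose coordinates on $\mathcal T$ in which $\Sigma_p=I$, and take $Z_r=\Sigma_r^{1/2}Z_p$. Then $Z_r-Z_p$ is Gaussian with covariance at most $\eta^2\Sigma_p$, so (18) applies with $\theta=\eta$.

It remains to couple $W$ to $Z_p$. We use successive conditional binomials, in the manner of Komlós, Major and Tusnády (1975). For $x<m$, put
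$$
t_x=\sum_{y\ge x}p_y,\qquad n_x=\sum_{y\ge x}N_y,\qquad\pi_x=\frac{p_x}{t_x},\qquad
e_x=\delta_x-\frac{\sum_{y>x}p_y\delta_y}{\sum_{y>x}p_y}.
$$
Revealing the counts in order gives the martingale decomposition
$$
N-np=\sum_{x<m}(N_x-n_x\pi_x)\,e_x .
$$
Its coefficients have variances $\sigma_x^2=nt_x\pi_x(1-\pi_x)\ge np_{\min}/2$.

Given the past, $N_x$ is $\operatorname{Binomial}(n_x,\pi_x)$. By Fact 1, we can construct it together with a standard Gaussian $\zeta_x$, independent of the past, such that
$$
\Big|N_x-n_x\pi_x-\sqrt{n_x\pi_x(1-\pi_x)}\,\zeta_x\Big|\le K\log n
$$
outside conditional probability $n^{-10}$. The vector $Z_p=-n^{-1/2}\sum_x\sigma_x\zeta_xe_x$ has covariance $\Sigma_p$. With $d_x=N_x-n_x\pi_x-\sigma_x\zeta_x$,
$$
Z_p-W=n^{-1/2}\sum_xd_xe_x .
$$
The $d_x$ are martingale differences with conditional second moments at most $n$.

Let $G_x$ be the event $|\sqrt{n_x}-\sqrt{nt_x}|\le K\sqrt{\log n}$. It is determined by the past and fails with probability at most $n^{-10}$. On $G_x$, the conditional probability that $|d_x|$ exceeds $\lambda=K\log n$ is at most $2n^{-10}$.

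Let $\bar d_x$ be $d_x1_{G_x}1_{|d_x|\le\lambda}$ minus its conditional mean. By Cauchy–Schwarz, that mean is at most $2n^{-4}$ in absolute value. Jensen's inequality gives $\sigma_x\Vert e_x\Vert\le K\sqrt n$. Hence, outside probability $3n^{-9}$, replacing every $d_x$ by $\bar d_x$ changes $Z_p-W$ by at most $Kn^{-3}(np_{\min})^{-1/2}$ in norm.

The $\bar d_x$ are martingale differences bounded by $2\lambda$. Replacing them, from last to first, by independent signs times $2\lambda$ can only increase the expectation of a convex function. By Jensen's inequality and the contraction principle, so can replacing those signed terms by $K\lambda(np_{\min})^{-1/2}\sigma_x\zeta_x$. Thus (18) applies to $Y=n^{-1/2}\sum_x\bar d_xe_x$ with $\theta=K\log n/\sqrt{np_{\min}}$. Adding the three errors proves the lemma. ∎

### C.3 Proof of Theorem 5.1

Let $r$ be a value taken by $\widehat p$ on $E$. A Gaussian tail bound shows that $r+Z_r/\sqrt n$ leaves the simplex with probability less than $1/n$. Hence $\rho_\delta(r)$ is finite. The level sets of the strictly convex function $D_\gamma(\cdot\Vert r)$ are null. The convex set
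$$
\mathcal K(r)=\sqrt n\,\big(\mathcal U_{\rho_\delta(r)}(r)-r\big)
$$
therefore satisfies $\mathbb P(Z_r\in\mathcal K(r))=1-\delta$, and it contains $0$.

Since $\delta\le1/4$, Lemma C.2 applies to $B=\mathcal K(r)\cap(-\mathcal K(r))$. By convexity, for every $t>\epsilon_2$,
$$
\mathbb P\big(Z_r\in(t-\epsilon_2)\mathcal K(r)\big)-\frac1n
\le\mathbb P\big(W\in t\mathcal K(r)\big)
\le\mathbb P\big(Z_r\in(t+\epsilon_2)\mathcal K(r)\big)+\frac1n .\tag{19}
$$

The set $\mathcal K(\widehat p)$ depends on $W$, so we enclose it between deterministic sets. Among the finitely many values of $\widehat p$ on $E$, let $r_-$ minimize $\rho_\delta$ and let $r_+$ maximize it. Balls increase with their radius. Lemma C.1 therefore gives, on $E$,
$$
e^{-2\epsilon_1}\mathcal K(r_-)\subset\mathcal K(\widehat p)\subset e^{2\epsilon_1}\mathcal K(r_+).
$$
On $E$, the event $p\in\widehat{\mathcal U}^{\,t}$ is the event $W\in t\mathcal K(\widehat p)$. Combining these inclusions with (19), for $t\in[1/2,3/2]$,
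$$
\mathbb P\big(Z_{r_-}\in(te^{-2\epsilon_1}-\epsilon_2)\mathcal K(r_-)\big)-\frac2n
\le\mathbb P\big(p\in\widehat{\mathcal U}^{\,t}\big)
\le\mathbb P\big(Z_{r_+}\in(te^{2\epsilon_1}+\epsilon_2)\mathcal K(r_+)\big)+\frac2n .
$$

Since $1/p_{\min}\le n$, both $\epsilon_1$ and $\epsilon_2$ are at most $K\chi(\log n)^{3/2}/\sqrt{np_{\min}}$. Taking $t=1\pm\varepsilon$, with a sufficiently large constant in the definition of $\varepsilon$, proves (8).

For the undilated set, take $t=1$. By Pinsker's inequality, the total variation distance between a centered Gaussian in dimension $m-1$ and its dilation by $1+u$ is at most $K\sqrt m\,|u|$ for $|u|\le1/2$. The coverage error is therefore at most $K\sqrt m(\epsilon_1+\epsilon_2)+2/n\le\sqrt m\,\varepsilon$. ∎
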